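# Consistency or Parsimony, Not Both: A Sharp Budget Threshold for Hellinger-Compressed Online Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious Online Gaussian Processes (POG) limit the memory of streaming Gaussian process regression by greedily deleting samples while the predictive distribution at the newest input stays within a Hellinger budget $\epsilon_t$. The existing guarantee is stationarity of successive posteriors. We show that it cannot be strengthened to consistency without giving up compression. For the kernel $e^{-\beta|x-x'|}$ on $[0,1]$, a regression function drawn from the prior, Gaussian noise of variance $\sigma^2$, and *any* budgets $\epsilon_t\downarrow0$, POG is consistent only if it retains $t-o(t)$ of its $t$ samples. Blind subsampling needs only $\log^4t$. The transition is sharp: with $\epsilon_t=e^{-c\sqrt t}$, POG is almost surely inconsistent if $c<\sqrt{2\beta}/\sigma$, and makes only finitely many deletions if $c>\sqrt{2\beta}/\sigma$. For Markov Matérn kernels of smoothness $\nu$, in any dimension and on every bounded stream, we further show that the largest Hellinger error is at least of order $\log^{-2\nu}(1/\epsilon_t)$.

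## 1 Introduction

Exact Gaussian process (GP) regression stores every sample, so it cannot run on an unending stream. Koppel, Pradhan and Rajawat (2021), henceforth KPR, proposed to fix the compression error and let the memory adapt. Their algorithm, POG, appends each sample to a dictionary and then prunes greedily within a Hellinger budget $\epsilon_t$. Their stated goal is posterior consistency. Their Theorem 1 concerns the weaker property that successive marginal posteriors become close, and their Theorem 2 gives the model order $O(\epsilon^{-p})$ in dimension $p$ for a constant budget. This leaves open whether some budget schedule gives both consistency and sublinear memory.

We show that none does, even in a correctly specified one-dimensional model. The cause is that POG prices a deletion at one location. Near consistency, the retained samples screen distant samples from that location, which makes the distant ones almost free to delete. Greedy pruning therefore erodes the dictionary from the ends of the interval. Consistency requires the ends to stay populated, and while they do, almost nothing in the interior can be deleted.

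*Table 1. Memory and consistency for the exponential kernel, with $c_*=\sqrt{2\beta}/\sigma$.*

| Method | Budget | Samples retained | Consistent | Reference |
|---|---|---|---|---|
| Dense GP | none | $t$ | ✓ | Classical; Lemma 1 |
| Blind subsampling | none | $\log^4 t$ | ✓ | Lemma 1 |
| POG | $t^{-a}$, or $e^{-c\sqrt t}$ with $c<c_*$ | $\liminf M_t/t<1$ | ✗ | This work |
| POG | $e^{-c\sqrt t}$ with $c>c_*$ | $t-O(1)$ | ✓ | This work |

Our contributions are to:

- prove that consistency of POG forces the retained fraction of the stream to tend to one, for every diminishing budget schedule (Theorem 1);
- locate the budget threshold for consistency, including its constant (Theorem 2);
- establish a deterministic logarithmic error floor for Markov Matérn kernels in every dimension (Theorem 3). Its proof also gives the dimension-free model order $O(\epsilon^{-2})$ for bounded labels (Lemma 2).

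**Context.** Consistency of the dense posterior is well understood (Choi and Schervish 2007; Koepernik and Pfaff 2021). Sparse variational posteriors preserve it with sublinear rank, both offline (Burt et al. 2020; Nieman et al. 2022) and online (Ohn 2026). The lower bounds of Burt et al. concern the rank of a variational approximation, whereas ours concern the dynamics of a deletion rule. Forgetting in online GPs has been observed empirically (Chen et al. 2025). We know of no published lower bound for POG.

The screening effect is classical (Stein 2002). Exponential localization is known for spline equivalent kernels (Silverman 1984), and for Lagrange functions and conditional covariances on well-distributed points (Hangelbroek et al. 2010; Schäfer et al. 2021). Appendix D adapts the cutoff argument of this literature (see also Målqvist and Peterseim 2014), and Appendix A uses standard Sturm–Liouville theory. The main new difficulty is that POG's dictionary depends on the labels, and that errors from successive deletions can cancel. Appendix B deals with both.

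## 2 Gaussian Process Regression

Let $(x_t,y_t)\in[0,1]^p\times\mathbb R$ be the stream, $\kappa$ a kernel with $\kappa(x,x)=1$, and $\sigma^2>0$. Write $[t]=\{1,\dots,t\}$ and $R_t=1+\max_{s\le t}|y_s|$. A dictionary $D$ is a finite set of sample indices, and $D-j$ means $D\setminus\{j\}$. The posterior mean and covariance are
$$\mu_D(x)=k_D(x)^\top(K_D+\sigma^2I)^{-1}y_D,\qquad \Sigma_D(x,z)=\kappa(x,z)-k_D(x)^\top(K_D+\sigma^2I)^{-1}k_D(z).$$
With $v_D(x)=\Sigma_D(x,x)$, the predictive distribution is $\rho_D(x)=\mathcal N(\mu_D(x),\sigma^2+v_D(x))$.

For $j\in D$, define the *weight* $w_j(x)=\Sigma_D(x,x_j)/\sigma^2$ and the *residual* $r_j=y_j-\mu_{D-j}(x_j)$. Put $\tau_j=\sigma^2+v_{D-j}(x_j)$ and $\alpha=(K_D+\sigma^2I)^{-1}y_D$. Gaussian conditioning gives
$$\mu_D=\sum_jw_jy_j,\qquad \sigma^2\sum_jw_j^2\le v_D\le1,\qquad r_j=\tau_j\alpha_j,\qquad y_j-\mu_D(x_j)=\sigma^2\alpha_j,\tag{1}$$
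$$\mu_D-\mu_{D-j}=w_jr_j,\qquad \Sigma_{D-j}(x,z)-\Sigma_D(x,z)=\tau_jw_j(x)w_j(z),\qquad w_j=\Sigma_{D-j}(\cdot,x_j)/\tau_j.\tag{2}$$

For two Gaussians with mean difference $e$ and variances $s,s_0$, the Hellinger metric satisfies
$$-\log(1-d_H^2)=\frac{e^2}{4(s+s_0)}+G(s),\qquad G(s)=\frac12\log\frac{s+s_0}{2\sqrt{ss_0}}.\tag{3}$$
All our variances lie in $[\sigma^2,\sigma^2+1]$. Hence
$$d_H\le C(|e|+|s-s_0|),\qquad\text{and}\qquad |e|+|s-s_0|\le Cd_H\ \text{ if } d_H\le\tfrac12.\tag{4}$$
Constants $c,C>0$ depend only on the fixed model, never on $t$ or the budgets. We write $\|\cdot\|_1$ for the norm of $L^1[0,1]$.

## 3 Online Gaussian Processes

Fix deterministic budgets $\frac12\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ and set $D_0=\emptyset$.

**Algorithm 1** (step $t$ of POG; KPR, Algorithms 1 and 2).

1. Set $\tilde D_t=D_{t-1}\cup\{t\}$ and $E=\tilde D_t$.
2. While $E\ne\emptyset$, find $j\in E$ minimizing $d_H(\rho_{E-j}(x_t),\rho_{\tilde D_t}(x_t))$. Delete $j$ from $E$ if this distance is at most $\epsilon_t$, and otherwise stop.
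3. Return $D_t=E$, of model order $M_t=|D_t|$.

Ties may be broken by any measurable rule. The weight and residual of a deleted point always refer to the set $E$ from which it is deleted.

The reference distribution includes the new sample, as in KPR's Algorithm 2. If it did not, that sample could always be deleted at no cost and the dictionary would stay empty.

## 4 Consistency versus Parsimony

Our example has i.i.d. inputs and a radial positive definite kernel, as in KPR.

**Assumption 1.** The kernel is $\kappa(x,x')=e^{-\beta|x-x'|}$, the inputs are i.i.d. uniform on $[0,1]$, and $y_t=f_0(x_t)+\zeta_t$ with $f_0$ continuous. The noise is i.i.d. and independent of the inputs. It is either *Gaussian*, meaning $\mathcal N(0,\sigma^2)$, or *bounded*, in which case we also require it to be symmetric with no atom at zero.

**Definition 1.** Let $\rho_0(x)=\mathcal N(f_0(x),\sigma^2)$ and
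$$H_t=d_H(\rho_{D_t}(x_t),\rho_0(x_t)),\qquad \bar H_t=\int_0^1d_H(\rho_{D_t}(x),\rho_0(x))\,dx.$$
A run is *consistent* if $H_t\to0$.

Thus, following KPR, we ask for accuracy only at the current input. Without label-dependent pruning, very little memory achieves this.

**Lemma 1.** *Under Assumption 1, let $A\subset\mathbb N$ be deterministic with $|A\cap[t]|\ge\log^4t$ for large $t$. If $D_t$ is replaced by $A\cap[t]$, then $H_t\to0$ and $\bar H_t\to0$ almost surely.*

*Proof.* See Appendix A. ∎

Let $\mathcal L=(\beta^2-\partial_x^2)/(2\beta)$, so that $\mathcal L\kappa(\cdot,z)=\delta_z$.

**Assumption 2.** On every interval $(0,a)$ and $(1-a,1)$, the distribution $\mathcal Lf_0$ is neither nonnegative nor nonpositive.

This holds almost surely when $f_0$ is drawn from the prior. Indeed, a distribution of one sign is a measure, which would make $f_0$ locally Lipschitz on the interval, and Ornstein–Uhlenbeck paths are not. It also holds for some smooth functions, such as $e^{-1/h}\sin(1/h)$ with $h=x(1-x)$.

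**Theorem 1.** *Run POG under Assumptions 1 and 2 with $\epsilon_t\downarrow0$. Almost surely:*

*(i) for Gaussian noise, $H_t\to0$ implies $M_t/t\to1$;*

*(ii) for bounded noise, $\bar H_t\to0$ implies $M_t/t\to1$.*

*Proof.* See Appendix B. ∎

Part (ii) shows that the obstruction does not depend on unbounded labels, and that it is then visible in the integrated error. The next theorem identifies the budgets that give consistency.

**Theorem 2.** *In the setting of Theorem 1(i), put*
$$c_*=\frac{\sqrt{2\beta}}{\sigma},\qquad \lambda=\liminf_{t\to\infty}\frac{\log(1/\epsilon_t)}{\sqrt t}.$$

*(i) If $\lambda<c_*$, then almost surely $\liminf M_t/t<1$ and $\limsup H_t>0$.*

*(ii) If $\lambda>c_*$, then almost surely POG makes finitely many deletions and $H_t\to0$.*

*Proof.* See Appendix C. ∎

In particular, every polynomially decaying budget is inconsistent. Our last result needs no assumption on the data and includes constant budgets.

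**Theorem 3.** *Let $\kappa$ be a Matérn kernel on $\mathbb R^p$ of smoothness $\nu>0$, with $\nu+p/2$ an integer. For every stream in $[0,1]^p\times\mathbb R$ and every $t$, with $L=\log(R_t/\epsilon_t)$,*
$$\operatorname{vol}\{x\in[0,1]^p: v_{D_t}(x)\ge cL^{-2\nu}\}\ge cL^{1-p}.$$
*On this set, $\rho_{D_t}(x)$ has Hellinger distance at least $c'L^{-2\nu}$ from every Gaussian of variance $\sigma^2$. The constants depend only on $\kappa$, $p$ and $\sigma$.*

*Proof.* See Appendix D. ∎

This covers $\nu=\frac12,\frac32,\frac52$ in odd dimensions. With bounded labels, uniform accuracy $\delta\to0$ requires a budget below $\exp(-c\delta^{-1/(2\nu)})$. For the exponential kernel the order of the variance bound is attained (Remark 1).

## 5 Conclusion

A small Hellinger error at the newest input does not protect the information needed at later inputs. For the exponential kernel, no diminishing schedule makes POG both consistent and parsimonious, and the threshold lies at $\log(1/\epsilon_t)\sim c_*\sqrt t$. By Lemma 1, this cost belongs to the deletion rule and not to the estimation problem. Our results do not cover the squared exponential kernel of KPR's experiments, and they do not decide consistency when $\lambda=c_*$.

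## Appendix A. Technical Lemmas

**Lemma 2.** *For any kernel as in Section 2 and any stream:*

*(a) a point deleted at step $t$ has $|w_j(x_t)r_j|\le C\epsilon_t$;*

*(b) $M_t\le CR_t^2/\epsilon_t^2$;*

*(c) some $E$ with $D_t\subset E\subset\tilde D_t$ satisfies $|\Sigma_E(x_t,x_j)|\ge c\epsilon_tR_t^{-1}|\tilde D_t|^{-3/2}$ for all $j\in E$.*

*Proof.* Part (a) follows from (2) and (4), because the sets before and after the deletion are both within budget.

For $E\subset\tilde D_t$, let $\gamma_j=d_H(\rho_{E-j}(x_t),\rho_E(x_t))$. By (1), (2) and (4),
$$\gamma_j\le C(|w_jr_j|+w_j^2),\qquad \sum_jw_j^2\le C,\qquad \sum_jr_j^2\le CR_t^2|E|.\tag{5}$$
Cauchy–Schwarz gives $\min_j\gamma_j\le CR_t|E|^{-1/2}$. So if $|\tilde D_t|\ge CR_t^2/\epsilon_t^2$, a deletion occurs and $M_t\le M_{t-1}$. Since $R_t/\epsilon_t$ is nondecreasing, induction proves (b).

For (c), put $n=|\tilde D_t|$. As long as some $\gamma_j\le\epsilon_t/n$, the triangle inequality shows that the greedy choice raises the error by at most $\epsilon_t/n$. There are at most $n$ deletions, so the loop cannot stop during this phase. It therefore visits a set $E$, possibly empty, in which all $\gamma_j>\epsilon_t/n$. By (5), $\gamma_j\le CR_t\sqrt n\,|w_j|$, which proves (c). ∎

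From here through Appendix C, Assumption 1 is in force. Given $D$, consider
$$\phi''=\beta^2\phi+c_*^2\sum_{j\in D}\phi(x_j)\delta_{x_j}.\tag{6}$$
Let $\phi$ be the continuous solution equal to $e^{\beta x}$ on $(-\infty,0)$. Let $\psi$ be the solution proportional to $e^{-\beta x}$ on $(1,\infty)$, normalized by $\phi'\psi-\phi\psi'=2\beta$. Both are positive and convex, $\phi$ increases, and $\psi$ decreases. Every statement about $\phi$ has a mirror image for $\psi$.

**Lemma 3.**

*(a) For $x\le z$, $\Sigma_D(x,z)=\phi(x)\psi(z)$. In particular, $0<\Sigma_D(x,z)\le\min\{v_D(x),v_D(z)\}$.*

*(b) The weights are positive and sum to at most one. Hence $|\mu_D|\le\max_{j\in D}|y_j|$, residuals are at most $2R_t$ in absolute value for $D\subset[t]$, and $|\tilde D_t|\le CR_t/\epsilon_t$.*

*(c) Adding one point multiplies $\Sigma_D(x,z)$ by a factor in $[\sigma^2/(\sigma^2+1),1]$.*

*(d) If $0\le z<z+d\le1$, then $\phi(z)/\phi(z+d)\le8\|v_D\|_1/(\beta d^2)$.*

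*Proof.* Since $\Sigma_D(\cdot,z)=\kappa(\cdot,z)-\sum_jw_j(z)\kappa(\cdot,x_j)$,
$$\mathcal L\Sigma_D(\cdot,z)=\delta_z-\sum_jw_j(z)\delta_{x_j}.\tag{7}$$
Thus $\Sigma_D$ is the decaying Green function of (6), which gives (a).

Integrating (7) gives $1-\sum_jw_j(z)=\frac\beta2\int_{\mathbb R}\Sigma_D(x,z)\,dx>0$. Now (5) gives $\sum_j\gamma_j\le CR_t$, and the induction of Lemma 2(b) completes (b).

Part (a) implies $0<\Sigma_D(x,u)\Sigma_D(u,z)\le v_D(u)\Sigma_D(x,z)$ for every $u$. With (2), this gives (c).

Finally, $(\psi/\phi)'=-2\beta/\phi^2$, so $v_D(y)=2\beta\int_y^\infty(\phi(y)/\phi(s))^2ds$. Integrating over $y\in[z,z+h]$ gives
$$\|v_D\|_1\ge2\beta h^2\big(\phi(z)/\phi(z+2h)\big)^2.$$
Apply this with $h=d/4$ to both halves of $[z,z+d]$ and multiply the two ratios. ∎

Divide $[0,1]$ into $N=\lceil t^{2/3}\rceil$ equal cells. Let $\Omega_t$ be the event that every cell contains between $(1-t^{-1/10})t/N$ and $(1+t^{-1/10})t/N$ of $x_1,\dots,x_t$. Chernoff bounds and Borel–Cantelli show that almost surely, for large $t$, $\Omega_t$ holds and $R_t\le C\sqrt{\log t}$. Lemmas 2(c) and 3(c) then give, for large $t$,
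$$\Sigma_{D_t}(x_t,x_j)\ge\epsilon_t/t^2\qquad\text{for all }j\in D_t.\tag{8}$$

**Lemma 4.** *There are deterministic $q_t=(1+o(1))c_*\sqrt t$ such that on $\Omega_t$, for all $D\subset[t]$, the following hold on $[0,1]$:*

*(a) $|\phi'/\phi|\le q_t$ and $|\psi'/\psi|\le q_t$;*

*(b) at most $c_*^{-2}q_t\big(1+\log\frac{\phi(z')}{\phi(z)}\big)$ points of $D$ have inputs in $[z,z']$;*

*(c) $\Sigma_D(x,z)\ge(\beta/q_t)e^{-q_t|x-z|}$ and $|\mu_D'|\le q_tR_t$.*

*Proof.* The positive function $q=\phi'/\phi$ starts at $\beta$, satisfies $q'=\beta^2-q^2$ between inputs, and jumps by $c_*^2$ at each input. Put $k^2=\beta^2+(1+t^{-1/10})c_*^2t$. Within a cell, $q$ rises by at most $k^2/N$. If $q\ge k$ throughout the cell, its net change is nonpositive. Otherwise it ends the cell below $k+k^2/N$. By induction, $q\le q_t:=k+2k^2/N$ everywhere, proving (a).

If $[z,z']$ contains $n$ inputs, integrating the equation for $q$ gives $c_*^2n\le q_t+\int_z^{z'}q^2\le q_t+q_t\int_z^{z'}q$, which is (b).

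Part (c) follows from (a), Lemma 3(a,b), and $v_D=2\beta/(\phi'/\phi-\psi'/\psi)$. ∎

**Proof of Lemma 1.** Let $D=A\cap[t]$ and $n=|D|$, and apply the cell counts to the subsequence indexed by $A$. The variance $v_D(x)$ is at most the error, under the GP model, of averaging the labels in the cell of $x$. So $\sup v_D\le Cn^{-1/3}=o(1/\log t)$ eventually.

For $g\in C_c^\infty(\mathbb R)$, (7) and Lemma 3(a) give
$$\Big|g(x)-\sum_jw_j(x)g(x_j)\Big|\le v_D(x)\|\mathcal Lg\|_{L^1(\mathbb R)}.$$
Approximating $f_0$ uniformly and using Lemma 3(b), the bias tends to zero uniformly.

Given the inputs, $\sum_jw_j(x)\zeta_j$ is sub-Gaussian with variance proxy $Cv_D(x)$, by (1). Borel–Cantelli makes it tend to zero at $x=x_t$ and at each fixed $x$. Now use (4), together with Fubini and bounded convergence for $\bar H_t$. ∎

## Appendix B. Proof of Theorem 1

Write $b_t=\mu_{D_t}-f_0$ and $v_t=v_{D_t}$, and let $\mathcal F_t$ be the history through step $t$. For $\delta>0$, call $t$ *good* if
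$$\|b_t\|_1+R_t\|v_t\|_1\le\delta,$$
and *bad* otherwise. We show that bad times are rare, that good steps delete interior points only when their residuals are small, and that a bad step does limited damage. A potential function then finishes the proof.

**Lemma 5.** *Almost surely on the convergence event in Theorem 1(i) or (ii), for every $\delta>0$ there are $O(t^{1/10})$ bad times up to $t$.*

*Proof.* For bounded noise, $R_t$ and $b_t$ are bounded. By (4), $\bar H_t\to0$ then makes all large $t$ good.

For Gaussian noise, put $g_t=v_t/(\sigma^2+v_t)$. Evaluating functions at $x_{t+1}$,
$$Z_{t+1}:=\mu_{\tilde D_{t+1}}-f_0=(1-g_t)b_t+g_t\zeta_{t+1}.$$
Since $H_t\to0$ and $\epsilon_t\to0$, (4) gives $Z_t\to0$. Lévy's conditional Borel–Cantelli lemma says that adapted events occur finitely often exactly when their conditional probabilities are summable, almost surely. So $\sum_t\mathbb P(|Z_{t+1}|\ge\eta\mid\mathcal F_t)<\infty$ for all $\eta>0$.

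Let $t$ be large and bad, so that $R_t$ and $|b_t|$ are at most $C\sqrt{\log t}$. Then on a set of measure at least $c\delta/\sqrt{\log t}$, either $|b_t|\ge\delta/4$ or $g_t\ge c\delta/\sqrt{\log t}$. Suppose that $x_{t+1}$ falls in this set, $\zeta_{t+1}b_t(x_{t+1})\ge0$, and $|\zeta_{t+1}|\ge\frac\sigma3\sqrt{\log t}$. Then $|Z_{t+1}|\ge c'\delta$. This has conditional probability at least $t^{-1/18-o(1)}$. Hence $\sum_{t\text{ bad}}t^{-1/10}<\infty$, which implies the claim. ∎

Fix a rational $a\in(0,1/6)$. Constants $C_a$ may depend on $a$ and $f_0$, but not on $\delta$.

**Lemma 6.** *There is $\delta_a>0$ with the following property. If $\delta\le\delta_a$ and $t$ is good, then every $E$ with $D_t\subset E\subset\tilde D_t$ has residuals of both signs in each of $(0,a)$ and $(1-a,1)$.*

*Proof.* Write $D=D_t$, and let $\alpha$ be the coefficient vector of $E$. Its signs are those of the residuals, and $\mathcal L\mu_E=\sum_j\alpha_j\delta_{x_j}$. Suppose $\alpha_j\ge0$ whenever $x_j\in(0,a)$. The other three cases are symmetric.

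By Assumption 2, there is a nonnegative $\chi\in C_c^\infty(0,a)$ with $\int f_0\mathcal L\chi<0$. Fix $J=[z_1,z_2]\subset(0,a)$ with $\operatorname{supp}\chi$ in its interior. Testing $\mathcal L\mu_E$ against a fixed function in $C_c^\infty(0,a)$ that dominates $\mathbf 1_J$ gives $\sum_{x_j\in J}\alpha_j\le C_aR_t$.

The rows of $(K_E+\sigma^2I)\alpha=y_E$ indexed by $D$ give
$$\mu_E-\mu_D=\sum_{j\in E\setminus D}\alpha_j\Sigma_D(\cdot,x_j)=h_1+h_2,$$
where $h_1$ collects the terms with $x_j\in J$. Lemma 3(a) gives $0\le h_1\le C_aR_tv_D$, so $|h_2|\le C_aR_t$.

On $J$, $h_2$ is a linear combination of the functions $\phi,\psi$ of $D$. Such a combination is nonnegative on $J$ if it is nonnegative at both endpoints, because $\phi/\psi$ is monotone. Therefore
$$|h_2|\le C_aR_t\big(\psi/\psi(z_1)+\phi/\phi(z_2)\big)\quad\text{on }J.$$
By Lemma 3(d), $|h_2|\le C_aR_t\|v_D\|_1$ on $\operatorname{supp}\chi$. Since $t$ is good,
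$$0\le\sum_j\alpha_j\chi(x_j)=\int\mu_E\,\mathcal L\chi\le\int f_0\,\mathcal L\chi+C_a\delta.$$
This is impossible for small $\delta$. ∎

**Lemma 7.** *If $\delta\le\delta_a$ and $t$ is good, every point deleted at step $t$ with $x_j\in[2a,1-2a]$ has $|r_j|\le C_a\delta$.*

*Proof.* By symmetry, assume $x_j\le x_t$. Let $\tilde D_t=E_0\supset E_1\supset\cdots$ be the sets visited, with $j$ deleted from $E_i$. Put $W=\Sigma_{E_i}(a,x_t)/\sigma^2$. We claim that
$$w_j(x_t)|r_j|\le CR_tW.\tag{9}$$
If $W\ge\epsilon_t$, this is Lemma 2(a). So assume $W<\epsilon_t$, and define
$$e_l=\mu_{E_l}(x_t)-\mu_{E_0}(x_t),\qquad s_l=\sigma^2+v_{E_l}(x_t),\qquad \pi_l=\frac{e_l^2}{4(s_l+s_0)}.$$

For $l\le i$, Lemma 6 supplies a point of $E_l$ in $(0,a)$ whose residual $r'$ satisfies $e_lr'\ge0$. Its weight $w'$ at $x_t$ is at most $W$, by Lemma 3(a,c). Deleting it would produce a mean error $e'=e_l-w'r'$ and a variance $s'$ with
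$$|e'|\le\max\{|e_l|,2R_tW\},\qquad s_l\le s'\le s_l+CW^2.$$
Here $s'-s_0\le C\epsilon_t$ by (4), and $0\le G'(s)\le C(s-s_0)$ for $s\ge s_0$.

The greedy choice does at least as well as this candidate in (3), and $G(s_{l+1})\ge G(s_l)$. Thus
$$\pi_{l+1}\le\frac{e'^2}{4(s'+s_0)}+G(s')-G(s_l)\le\max\{\pi_l,CR_t^2W^2\}+C\epsilon_tW^2.$$
We have $\pi_0=0$, and there are at most $CR_t/\epsilon_t$ iterations by Lemma 3(b). Hence $|e_l|\le CR_tW$ for all $l\le i+1$. Since $w_j(x_t)|r_j|=|e_{i+1}-e_i|$, (9) follows.

With $\phi$ taken for $E_i$, (9) reads $|r_j|\le CR_t\phi(a)/\phi(x_j)$. Now apply Lemma 3(d) and $v_{E_i}\le v_t$. ∎

**Lemma 8.** *Almost surely, for large $t$, at most $Ct^{4/5}$ points deleted at step $t$ have $|r_j|>1/t$.*

*Proof.* Such a point has $\Sigma_{\tilde D_t}(x_j,x_t)\le Ct\epsilon_t$, by Lemmas 2(a) and 3(c). By symmetry, we count those with $x_j\le x_t$.

By Borel–Cantelli, for large $t$ some $s\in[t-t^{1/4},t-1]$ has $x_s\ge1-t^{-1/5}$. Only $O(t^{4/5})$ indices have $j>s$ or $x_j>x_s$. The remaining points belong to $D_s$. For them, with $\phi,\psi$ taken for $D_s$, Lemmas 3(c) and 4(a) give
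$$Ct\epsilon_t\ge e^{-Ct^{1/4}}\phi(x_j)\psi(x_t)\ge e^{-Ct^{1/4}}\phi(x_j)\psi(1)\ge e^{-Ct^{3/10}}\phi(x_j)\psi(x_s).$$
Also $\phi(x_j)\psi(x_s)\ge\epsilon_s/s^2\ge\epsilon_t/t^2$, by (8). So $\log\phi$ varies by $O(t^{3/10})$ across these points. Lemma 4(b) bounds their number by $O(t^{4/5})$. ∎

**Proof of Theorem 1.** Work on the relevant convergence event, and take $\delta\le\delta_a$. Introduce the auxiliary labels
$$u_j=\operatorname{sign}(\zeta_j)\,\mathbf 1\{x_j\in I\},\qquad I=[3a,1-3a].$$
Let $\mu^u_D$ be the posterior mean computed from them, so $|\mu_D^u|\le1$. Define the potential
$$B(D)=\sigma^2u_D^\top(K_D+\sigma^2I_D)^{-1}y_D=\sum_{j\in D}u_j\big(y_j-\mu_D(x_j)\big),$$
where $I_D$ is the identity matrix. The Schur complement formula gives
$$B(D)-B(D-j)=\frac{\sigma^2}{\tau_j}\big(u_j-\mu^u_{D-j}(x_j)\big)\,r_j.\tag{10}$$

*Deletions.* At a good step, deleting a point in $[2a,1-2a]$ changes $B$ by at most $C_a\delta$, by Lemma 7. If a point with $x_j<2a$ is deleted from $E$, then $u_j=0$. With $\phi$ taken for $E-j$, Lemma 3 gives
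$$|\mu^u_{E-j}(x_j)|=\frac{\phi(x_j)}{\phi(3a)}\,|\mu^u_{E-j}(3a)|\le C_a\|v_t\|_1.$$
Since $|r_j|\le2R_t$, the change is again at most $C_a\delta$. The case $x_j>1-2a$ is symmetric.

At a bad step, all deletions together change $B$ by $O(R_tt^{4/5})$, by Lemma 8. At most $t$ deletions occur by time $t$. By Lemma 5, their total effect is at most
$$C_a\delta t+O(R_tt^{9/10})=C_a\delta t+o(t).$$

*Insertions.* Let $\Delta_{t+1}=B(\tilde D_{t+1})-B(D_t)$ and $\gamma=\mathbb E|\zeta_1|$. By (10) and symmetry of the noise,
$$\mathbb E[\Delta_{t+1}\mid\mathcal F_t]=\int_0^1\frac{\sigma^2}{\sigma^2+v_t}\big(\gamma\mathbf 1_I+\mu^u_{D_t}b_t\big)\,dx.$$
This is at least $(1-6a)\gamma-C\delta$ at good times, and at least $-CR_t$ always. Since $\mathbb E\Delta_t^2\le16\,\mathbb ER_t^2=O(\log t)$, the martingale strong law applies. Combining insertions and deletions,
$$B(D_t)\ge\big((1-6a)\gamma-C_a\delta-o(1)\big)\,t.\tag{11}$$

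*Counting the retained points.* By Lemma 4(c) and continuity of $f_0$, the oscillation of $b_t$ over a cell tends to zero uniformly. On $\Omega_t$, therefore, $\sum_{j\le t}|b_t(x_j)|\le2t\|b_t\|_1+o(t)$. At good times this gives
$$B(D_t)=\sum_{j\in D_t}u_j\big(\zeta_j-b_t(x_j)\big)\le\sum_{j\in D_t}|\zeta_j|+2\delta t+o(t).$$
With (11) and the law of large numbers, at good times
$$S_t:=\sum_{j\in[t]\setminus D_t}|\zeta_j|\le\big(6a\gamma+C_a\delta+o(1)\big)\,t.$$
The sequence $S_t$ is nondecreasing, and $[t,2t]$ contains a good time for large $t$. Letting $\delta\to0$ and then $a\to0$ gives $S_t=o(t)$.

For every $\eta>0$, we have $t-M_t\le S_t/\eta+\#\{j\le t:|\zeta_j|<\eta\}$. The noise has no atom at zero, so $t-M_t=o(t)$. ∎

## Appendix C. Proof of Theorem 2

**Proof of Theorem 2(i).** Choose $\eta\in(0,1/3)$ such that $\log(1/\epsilon_t)\le(1-3\eta)c_*\sqrt t$ along an infinite deterministic set of times. Almost surely, infinitely many of these times have $x_t\ge1-\eta$.

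At such a time, (8) and $v_t\le1$ show that every $j\in D_t$ with $x_j\le x_t$ has $\phi(x_t)/\phi(x_j)\le t^2/\epsilon_t$. By Lemma 4(b), there are at most $(1-3\eta+o(1))t$ such points. At most $(\eta+o(1))t$ inputs lie to the right of $x_t$. Thus $\liminf M_t/t\le1-2\eta$, and Theorem 1(i) rules out $H_t\to0$. ∎

**Proof of Theorem 2(ii).** Choose $\eta>0$ with $\epsilon_t\le e^{-(c_*+4\eta)\sqrt t}$ for large $t$. By Lemmas 2(a) and 4(c), a point deleted at a large time $t$ satisfies
$$|r_j|\le e^{-3\eta\sqrt t}.\tag{12}$$
The dictionary depends on the noise, so we bound the probability of (12) simultaneously over the possible dictionaries.

For $s<t$ and $P\subset D_s$ with $|P|\le t^{1/3}$, let
$$E=(D_s\setminus P)\cup\{s+1,\dots,t\}.$$
Call $j\in E$ *refreshed* if some $i\in(s,t]$ has $c_*|x_i-x_j|\le\eta$, where $i=j$ is allowed.

Condition on $\mathcal F_s$ and on all inputs, and assume $\Omega_t$. For refreshed $j$, the residual $r_j$ in $E$ is affine in the independent Gaussian $\zeta_i$. For large $t$, its coefficient has absolute value at least $e^{-2\eta\sqrt t}$, by Lemma 4(c). So (12) has conditional probability at most $Ce^{-\eta\sqrt t}$. There are at most $t^2(t+1)^{t^{1/3}}$ triples $(s,P,j)$. By Borel–Cantelli, almost surely for all large $t$, no refreshed point in any such $E$ satisfies (12).

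Now consider the windows of steps $(s,s+s^{1/4}]$. Almost surely, for all large $s$, the inputs in the window come within $\eta/c_*$ of every point of $[0,1]$. Also, infinitely many windows contain at most $s^{1/3}$ deletions. Otherwise disjoint windows in $[S,2S]$ would contain $cS^{3/4+1/3}>2S$ deletions for large $S$. Fix a large $s$ with both properties.

We argue by induction over the deletions after step $s$. Suppose all deletions so far occurred inside the window and removed points of $D_s$. Then the current dictionary has the form $E$, so the next deleted point is not refreshed. It must therefore belong to $D_s$. It must also be deleted inside the window, since afterwards every point is refreshed. Hence no deletion occurs after the window.

Consequently $D_t=[t]\setminus F$ for a finite set $F$ and all large $t$. Lemma 1, applied to each of the countably many possible $F$, gives $H_t\to0$. ∎

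## Appendix D. Proof of Theorem 3

Put $m=\nu+p/2$. The spectral density of $\kappa$ is proportional to $(\beta^2+|\omega|^2)^{-m}$. Its squared RKHS norm is therefore $\sum_{|k|\le m}c_k\int|\partial^ku|^2$ on $H^m(\mathbb R^p)$, with all $c_k>0$.

Take $E$ from Lemma 2(c). Since $L\ge\log2$, Lemma 2(b) gives
$$|\Sigma_E(x_t,x_j)|\ge e^{-C_0L}\qquad(j\in E).\tag{13}$$
As $v_{D_t}\ge v_E$, it suffices to bound $v_E$ from below. For $A\subset\mathbb R^p$, define
$$Q_A(u)=\sum_{|k|\le m}c_k\int_A|\partial^ku|^2+\sigma^{-2}\sum_{j\in E,\ x_j\in A}u(x_j)^2.$$
The kernel $\Sigma_E$ is reproducing for $Q=Q_{\mathbb R^p}$, so
$$u(x)^2\le v_E(x)\,Q(u).\tag{14}$$

One of the cubes $[\frac18,\frac14]^p$ and $[\frac34,\frac78]^p$ has $\ell^\infty$ distance at least $\frac14$ from $x_t$. If it contains no input of $E$, apply (14) to a fixed bump function supported in it. This gives $v_E\ge c$ on a set of volume $c$, and the claim follows.

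Otherwise, let $z$ be an input of $E$ in that cube, and let $u=\Sigma_E(\cdot,z)$. Then $Q(u)\le1$, and $u$ minimizes $Q$ among functions with the same value at $z$. Set $n=\lceil C_1L\rceil$ and $\ell=1/(8n+8)$. The shells
$$A_i=\{y:i\ell\le|y-z|_\infty<(i+1)\ell\},\qquad 1\le i\le n,$$
lie in $[0,1]^p$. Up to null sets, they are tiled by open cubes of side $\ell$. For a small constant $\theta$, call a tile $T$ *resolved* if $v_E\le\theta\ell^{2\nu}$ on a set $S$ filling at least half of its concentric cube $T'$ of side $\ell/2$.

*Resolved tiles.* The Bramble–Hilbert lemma and the Remez inequality for polynomials (Brudnyi and Ganzburg 1973) give, uniformly over such $S$,
$$\|u\|_{L^2(T)}^2\le C\|u\|^2_{L^2(S)}+C\ell^{2m}Q_T(u).$$
Let $\chi$ be a cutoff supported in $T$ and equal to one on $T'$, with $0\le\chi\le1$ and $|\partial^k\chi|\le C\ell^{-|k|}$. Leibniz's rule and interpolation of intermediate derivatives give
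$$Q(\chi u)\le C\big(Q_T(u)+\ell^{-2m}\|u\|^2_{L^2(T)}\big).\tag{15}$$
By (14), $\|u\|^2_{L^2(S)}\le\theta\ell^{2m}Q(\chi u)$. For small $\theta$, these three inequalities yield
$$\ell^{-2m}\|u\|^2_{L^2(T)}\le CQ_T(u).\tag{16}$$

*Decay across shells.* Let $F_i=Q_{\{|y-z|_\infty\ge i\ell\}}(u)$, which is nonincreasing in $i$. Suppose all tiles of $A_i$ are resolved. Take a cutoff $\chi$, with the same bounds as before, that equals one inside $A_i$'s inner boundary and zero beyond its outer boundary. Minimality gives $Q(u)\le Q(\chi u)$. Estimating tile by tile as in (15), and using (16),
$$F_i\le Q_{A_i}(\chi u)\le CQ_{A_i}(u)=C(F_i-F_{i+1}).$$
Thus $F_{i+1}\le(1-1/C)F_i$.

If this holds for at least $n/2$ shells, then $F_{n+1}\le e^{-cn}$. Sobolev embedding on a unit cube with a corner at $x_t$, pointing away from $z$, then gives $u(x_t)^2\le Ce^{-cn}$. For large $C_1$, this contradicts (13).

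So at least $n/2$ shells contain an unresolved tile. Hence $v_E>\theta\ell^{2\nu}\ge cL^{-2\nu}$ on a set of volume at least $cn\ell^p\ge cL^{1-p}$. The Hellinger bound follows from (4). ∎

**Remark 1.** Under Assumption 1 with Gaussian noise, take a constant budget $\epsilon\to0$ and $T=\lfloor(\log(1/\epsilon)/(2c_*))^2\rfloor$. On $\Omega_T$, all weights up to time $T$ are at least $\epsilon^{1/2+o(1)}$, by Lemma 4(c). A first deletion therefore requires a residual below $\epsilon^{1/3}$ in some full dictionary $[t]$ with $t\le T$. This has probability $O(T^2\epsilon^{1/3})$. So $D_T=[T]$ with probability tending to one. Comparing with the average of the labels within distance $T^{-1/2}$ then gives $\sup v_{D_T}\le C/\log(1/\epsilon)$, which matches Theorem 3 for $\nu=\frac12$ and $p=1$.
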